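# The price of strong margin adaptivity for arbitrary collections of models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arlot and Bartlett proved that penalization adapts to a model-dependent margin condition when the models are nested, and gave two non-nested models for which no selection rule adapts. We determine the cost of this adaptation in binary classification with no assumption on how the models are arranged. To any collection of VC classes we attach a distribution-free function $\omega$, the conflict modulus. A data-driven penalty has excess loss of order $r+\omega(r)$ whenever the margin-dependent oracle bound is of order $r$. For a finite collection and a failure probability below the inverse of its cardinality, no estimator can reduce the additional term, up to numerical constants. This holds for each collection, each sample size and each $r$. In particular, the best leading constant in the oracle inequality is governed by $\sup_r\omega(r)/r$. The modulus vanishes for nested models and for the prunings of a tree, and intermediate prices occur. For general bounded losses, we extend the nested-model guarantee for local Rademacher complexities to non-nested collections with arbitrary weights.

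*Keywords:* adaptivity; local Rademacher complexity; margin condition; minimax lower bound; model selection; oracle inequality.

## 1. Introduction

This paper is about choosing among models that each satisfy their own, unknown, margin condition. The sharp results concern binary classification, which we describe first. General losses are introduced in Section 2.

Let $(X_i,Y_i)_{1\le i\le n}$ be an i.i.d. sample from a distribution $P$ on $\mathcal X\times\{0,1\}$, with empirical measure $P_n$. Write $P_X$ for the law of $X$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. A classifier $u:\mathcal X\to\{0,1\}$ has loss $f_u(x,y)=\mathbf 1_{u(x)\ne y}$. Its excess loss over the Bayes classifier $s=\mathbf 1_{\eta\ge1/2}$ is
$$
\ell(u):=P(f_u-f_s)=\int|2\eta-1|\,\mathbf 1_{u\ne s}\,dP_X. \tag{1}
$$
A model $S_m$ is a non-empty set of classifiers. Its bias is $\ell_m:=\inf_{u\in S_m}\ell(u)$, and $\hat s_m$ denotes a minimizer of $P_nf_u$ over $S_m$.

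### 1.1. Margin condition

The margin condition of Mammen and Tsybakov [12, 15] yields rates faster than $n^{-1/2}$ because it bounds variances by excess losses. Koltchinskii [10] and Arlot and Bartlett [1] consider a local version, imposed within one model only. In its usual parametric form it reads
$$
\forall u\in S_m\qquad \ell(u)\ge\big(h_m\operatorname{var}_P(f_u-f_s)\big)^{\kappa_m}, \tag{2}
$$
with $h_m\in[0,1]$ and $\kappa_m\ge1$. The value $h_m=0$ is always admissible. The best parameters can differ greatly from one model to another [1, Proposition 1].

### 1.2. Adaptive model selection

Let $(S_m)_{m\in\mathcal M}$ be a finite or countable collection, where $S_m$ has VC dimension at most $V_m\in[1,\infty)$. Choose weights $t_m\ge1$ and complexities $D_m$ such that
$$
\Sigma:=\sum_{m\in\mathcal M}e^{-t_m}\le1,\qquad D_m\ge V_m\ln(e+n/V_m)+t_m. \tag{3}
$$
All of these may depend on $n$. Under (2), the remainder term associated with $S_m$ is
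$$
R_m:=\min\Big\{\Big(\frac{D_m}{nh_m}\Big)^{\kappa_m/(2\kappa_m-1)},\ \sqrt{\frac{D_m}{n}}\Big\}. \tag{4}
$$
When $D_m$ is of order $V_m\ln n$, this is the classical rate for a single VC class, up to a logarithm [13]. The *oracle bound* is
$$
R(P):=\inf\{\ell_m+R_m\},
$$
the infimum being over $m$ and over all $(h_m,\kappa_m)$ satisfying (2). Following [1], an estimator $\tilde s$ that does not use $P$ is *strongly margin adaptive* if, for every $P$,
$$
\ell(\tilde s)\le C\,R(P) \tag{5}
$$
with large probability, where $C$ is a numerical constant.

### 1.3. Penalization

Our upper bounds are attained by $\hat s_{\hat m}$, where
$$
\hat m\in\arg\min_{m\in\mathcal M}\{P_nf_{\hat s_m}+\operatorname{pen}(m)\} \tag{6}
$$
for a data-dependent penalty. Our lower bounds apply to all estimators, including randomized ones and those whose values lie in none of the models.

### 1.4. Related results

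When one margin condition holds for all the models, adaptation can be obtained from localized penalties [3, 10] or from aggregation [11, 15]. Logarithmic factors for a single class are studied in [9]; we do not try to optimize them.

For model-dependent conditions, Koltchinskii [10] treats general collections with penalties that use the margin parameters. The closest work to ours is that of Arlot and Bartlett [1]. Their main result (Theorem 1 and Corollary 1) shows that local Rademacher penalties are strongly margin adaptive for nested models, with weights that increase along the chain. Their Theorem 2 exhibits two singleton models for which the constant in (5) must be at least of order $\sqrt n/\ln n$. They ask where the boundary between these two cases lies. Outside the nested case, their positive results require a common margin condition, an oracle bound no smaller than $n^{-1/2}$, or a penalty that dominates an unknown variance term.

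For nested models, Bartlett [2] proved that suitable bounds on the estimation error are valid penalties, with leading constant one. Hanneke, Kpotufe and Mahdaviyeh [8] use model-dependent Bernstein conditions in transfer learning, again for nested models. Group-dependent conditions appear in multi-group learning [14], which is a different problem. We know of no earlier result that gives the cost of (5) for a general collection.

### 1.5. Our results

Theorem 1 removes the nestedness assumption altogether. For every collection, a data-driven penalty satisfies a margin-adaptive oracle inequality with one additional term. That term is a function $\omega$ of the usual remainder, and $\omega$ does not depend on $P$. It vanishes for nested models.

Theorem 2 and Corollary 1 show that the additional term is the right one. Suppose there are $N$ models and the failure probability is at most $\min\{1/N,1/16\}$. Then the minimax excess loss $\Psi(r)$ over $\{P:R(P)\le r\}$ satisfies
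$$
\tfrac1{12}\,\omega(r)-r\ \le\ \Psi(r)\ \le\ L\big(r+\omega(Lr)\big)\qquad\text{for all }r>0,
$$
with $L$ numerical. Both bounds hold for each individual collection and each $n$. Thus (5) is achievable exactly when $\omega(r)/r$ is bounded by a numerical constant, which answers the question of [1] non-asymptotically.

For general bounded losses, Corollary 2 extends the result of [1] on local Rademacher complexities to a class of non-nested collections, with no monotonicity of the weights.

Section 2 fixes the general notation. Sections 3 and 4 give the upper and lower bounds. Section 5 contains the results for general losses and the examples. Section 6 is a discussion, and Section 7 contains the proofs.

## 2. The general empirical minimization framework

In the framework of [1, 10], the sample takes values in a set $\Xi$, and $\mathcal F$ is a class of functions $\Xi\to[0,1]$ on which $f\mapsto Pf$ has a minimizer $f^\star$. For models $\mathcal F_m\subset\mathcal F$, put
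$$
\ell(f):=P(f-f^\star),\qquad \ell_m:=\inf_{f\in\mathcal F_m}\ell(f),\qquad \hat f_m\in\arg\min_{f\in\mathcal F_m}P_nf,
$$
and let $\hat m$ minimize $P_n\hat f_m+\operatorname{pen}(m)$. Classification is the case $\mathcal F_m=\{f_u:u\in S_m\}$.

The weights always satisfy $t_m\ge1$ and $\Sigma\le1$. We assume that $\hat f_m$ and $\hat m$ exist, which is automatic in Theorem 1. To ensure measurability, each model is assumed to have a countable subset of which every element of the model is a pointwise limit. The letter $L$ denotes a numerical constant that may change between occurrences, and $\asymp$ means equality up to numerical factors.

## 3. Margin-adaptive model selection for arbitrary models

### 3.1. The conflict modulus

Let $\mu$ be a finitely supported probability measure on $\mathcal X$, let $u\in S$ and $u'\in S'$, and let $h,h'\in(0,1]$. We call $(\mu,u,u')$ an *$(h,h')$-conflict* between the models $S$ and $S'$ if its *size* $b:=\mu(u\ne u')$ is positive and
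$$
\begin{aligned}
\forall v\in S\qquad &\mu(v\ne u,\ u=u')\ \ge\ h\,\mu(v\ne u),\\
\forall v'\in S'\qquad &\mu(v'\ne u',\ u=u')\ \ge\ h'\mu(v'\ne u').
\end{aligned} \tag{7}
$$
In words, one cannot move away from $u$ inside $S$, or from $u'$ inside $S'$, without a proportional change on the set where $u$ and $u'$ agree. Noiseless labels on that set then give each model a good margin, while revealing nothing about which of $u$ and $u'$ is better.

The *conflict modulus* of the collection is
$$
\omega(r):=\sup\sqrt{\frac{(t_m+t_{m'})\,b}{n}},\qquad r>0, \tag{8}
$$
where the supremum is over all $m\ne m'$ with $\max\{D_m,D_{m'}\}\le nr$, and over the sizes $b$ of all $\big(\frac{D_m}{nr},\frac{D_{m'}}{nr}\big)$-conflicts between $S_m$ and $S_{m'}$. An empty supremum is $0$.

The function $\omega$ is non-decreasing, is at most $\sqrt{2r}$, and does not involve $P$. If $S\subset S'$, the choice $v'=u$ violates (7). Hence $\omega\equiv0$ for nested models. The idea of measuring the cost of adaptation by a modulus between two classes appears, for a different problem, in Cai and Low [6].

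### 3.2. General result

Fix $\varepsilon\in(0,1)$ and put $A_m:=10^4\varepsilon^{-2}D_m/n$. Let $d_n(u,v)$ be the fraction of the $X_i$ at which $u\ne v$, and let $\hat e_m(u):=P_n(f_u-f_{\hat s_m})$. Define
$$
\hat\delta_m:=\min\Big\{r\ge A_m:\ A_m\,d_n(u,v)\le r\big(r+\hat e_m(u)+\hat e_m(v)\big)\ \ \forall u,v\in S_m\Big\} \tag{9}
$$
and
$$
\operatorname{pen}(m):=8\hat\delta_m+\frac{14}{\varepsilon}\,\omega(8\hat\delta_m). \tag{10}
$$

**Theorem 1.** *Let $(S_m)_{m\in\mathcal M}$ be any collection of VC models, with weights and complexities satisfying (3). Let $\hat m$ be defined by (6) and (10). For every $P$, with probability at least $1-2\Sigma$, for all parameters $(h_m,\kappa_m)$ satisfying (2),*
$$
\ell(\hat s_{\hat m})\le\frac{1+\varepsilon}{1-\varepsilon}\,\inf_{m\in\mathcal M}\Big\{\ell_m+r_m+\frac{14}{\varepsilon}\,\omega(r_m)\Big\},
\qquad r_m:=\varepsilon\ell_m+L\varepsilon^{-3}R_m. \tag{11}
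$$

The proof is in Section 7.2.

**Remark 1.**

1. The procedure uses neither the margin parameters nor any other feature of $P$. The Bayes classifier need not belong to any model.
2. When $\omega\equiv0$, (11) is a strong margin adaptivity result with leading constant arbitrarily close to one. This contains the bound for nested VC classes in [1, Section 3.2].
3. Any non-decreasing upper bound on $\omega$ may replace $\omega$ in both (10) and (11). For constant weights $t_m=t$, one always has $\omega\le\sqrt{2t/n}$.

## 4. Lower bound for every collection of models

Each conflict yields a hard estimation problem in which one of the two models is unbiased and has a good margin.

**Theorem 2.** *Suppose that there is an $(h,h')$-conflict of size $b$ between $S$ and $S'$, and let $z>0$. There are distributions $P$ and $P'$ with the following properties.*

*(i) Under $P$, the model $S$ contains a Bayes classifier and satisfies (2) with parameters $(h,1)$. Under $P'$, the same holds for $S'$ with parameters $(h',1)$.*

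*(ii) For every estimator $\tilde s$, under at least one of $P$ and $P'$,*
$$
\mathbb P\Big(\ell(\tilde s)\ge\frac14\min\Big\{b,\sqrt{\frac{bz}{n}}\Big\}\Big)\ge\frac14e^{-3z/4}. \tag{12}
$$

To compare this with Theorem 1, fix a failure probability $\alpha$. Let $\Psi(r)$ be the infimum of the numbers $y\ge0$ for which some estimator satisfies $\mathbb P(\ell(\tilde s)\le y)\ge1-\alpha$ whenever $R(P)\le r$. That estimator may depend on $r$. Let $C^\star$ be the infimum of the constants $C\ge0$ for which some estimator satisfies (5) with probability at least $1-\alpha$ under every $P$.

**Corollary 1 (The price of strong margin adaptivity).** *Consider any collection of $N<\infty$ VC models and any $n\ge1$. Let $0<\alpha\le\min\{1/N,1/16\}$ and $t_m=\ln(2N/\alpha)$, and let $(D_m)$ satisfy (3). Then*
$$
\forall r>0\qquad \frac{\omega(r)}{12}-r\ \le\ \Psi(r)\ \le\ L\big(r+\omega(Lr)\big), \tag{13}
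$$
*and*
$$
1+C^\star\ \asymp\ 1+\sup_{r>0}\frac{\omega(r)}{r}. \tag{14}
$$
*The estimator of Theorem 1 with $\varepsilon=1/2$ attains all the upper bounds.*

Theorem 2 and Corollary 1 are proved in Section 7.3.

**Remark 2.**

1. No logarithm separates the two sides of (13) or (14). The condition on $\alpha$ allows polynomially many models with a polynomially small failure probability, the regime of the application in [1, Section 3.2].
2. The $D_m$ are arbitrary subject to (3). So (14) also determines by how much the remainders of individual models must be enlarged for (5) to become achievable.
3. In this regime, pairs of models account for the whole price of adaptation. Randomization and aggregation cannot lower it.

## 5. General losses and examples

### 5.1. A general oracle inequality

Theorem 1 is derived from the following statement. It separates what is needed inside each model from what is needed between two models.

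**Theorem 3.** *In the framework of Section 2, let $K\ge1$ and $\theta>0$ satisfy $\varepsilon:=(2K+3)\theta<1$. Let $\Delta_m\ge t_m/(\theta n)$ be deterministic, and put $\rho_{m,m'}:=\ell_m+\ell_{m'}+\Delta_m+\Delta_{m'}$. Assume the following.*

*(a) With probability at least $1-p$, for every $m$, we have $\operatorname{pen}(m)\ge\Delta_m$ and*
$$
\forall f,g\in\mathcal F_m\qquad (P-P_n)(f-g)\le\theta\big(\ell(f)+\ell(g)+\Delta_m\big). \tag{15}
$$

*(b) For all $m\ne m'$, there are deterministic $g\in\mathcal F_m$ and $g'\in\mathcal F_{m'}$ with*
$$
\max\{\ell(g),\ell(g')\}\le K\rho_{m,m'},\qquad \sqrt{\frac{2(t_m+t_{m'})\operatorname{var}_P(g-g')}{n}}\le\theta\rho_{m,m'}. \tag{16}
$$

*Then, with probability at least $1-p-\Sigma$,*
$$
\ell(\hat f_{\hat m})\le\frac{1+\varepsilon}{1-\varepsilon}\inf_{m\in\mathcal M}\{\ell_m+\operatorname{pen}(m)\}. \tag{17}
$$

The proof is in Section 7.1. For nested models, one can take $g=g'$ nearly optimal in the smaller model, which is the comparison underlying [1, 2]. The main work in Theorem 1 is to construct $g$ and $g'$ for two arbitrary models.

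### 5.2. Local Rademacher complexities

Let $\mathcal F_m(\sigma):=\{f\in\mathcal F_m:\ell(f)\le\ell_m+\sigma\}$ and
$$
U_m(\sigma):=\mathbb E\sup_{f,g\in\mathcal F_m(\sigma)}|(P_n-P)(f-g)|+\sqrt{\frac{t_m}{n}\sup_{f,g\in\mathcal F_m(\sigma)}P(f-g)^2}+\frac{t_m}{n}.
$$
For $c\in(0,1)$, the ideal local complexity of [1, 10] is
$$
\bar\delta_m(c):=\inf\{\delta>0:\ U_m(\sigma)\le c\,\sigma\ \text{ for all }\sigma\ge\delta\}.
$$
In the notation of [1], $c=1/(2q\overline K)$.

**Corollary 2.** *Assume that, for some $K\ge1$,*
$$
\forall m,m'\in\mathcal M\qquad \inf_{g\in\mathcal F_m\cap\mathcal F_{m'}}\ell(g)\le K(\ell_m+\ell_{m'}). \tag{18}
$$
*Let $\varepsilon\in(0,1)$ and $c=\varepsilon/(12K+18)$. If $\operatorname{pen}(m)\ge\bar\delta_m(c)$ for all $m$ with probability at least $1-p$, then (17) holds with probability at least $1-p-(3+\log_2n)\Sigma$.*

The proof is in Section 7.1. Up to constants, the hypothesis on the penalty is that of [1, Corollary 1]. The local Rademacher complexities of [10, Theorem 3] satisfy it. Their upper bounds under local margin conditions, recalled in [1, Section 3.2], concern one model at a time and so apply unchanged.

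Nested models satisfy (18) with $K=1$. So do the prunings of a fixed tree, in any prediction problem where the Bayes predictor minimizes the conditional risk at each point.

To see this, let $u$ and $u'$ be constant on the cells of two such partitions. Any two cells are disjoint or nested, so the maximal cells form a partition coarser than both. On each maximal cell, one of $u,u'$ is constant; let $v$ take that constant value. Then $v$ belongs to both models, and $v(x)\in\{u(x),u'(x)\}$ for every $x$. Hence $\ell(v)\le\ell(u)+\ell(u')$.

### 5.3. Collections for which the modulus vanishes

We return to classification. Call $S$ and $S'$ *compatible* if, for all $u\in S$, $u'\in S'$ and finite $\mathcal X_0\subset\mathcal X$, there are $v\in S$ and $v'\in S'$ with
$$
v(x)=v'(x)\in\{u(x),u'(x)\}\qquad\text{for all }x\in\mathcal X_0. \tag{19}
$$

**Proposition 1.** *Two models are compatible if and only if there is no conflict between them.*

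*Consequently, fix a collection of VC models and positive numbers $\pi_m$ with sum at most one, all independent of $n\ge2$. Take $t_m=\ln(2n^2/\pi_m)$ and the smallest $D_m$ allowed by (3).*

*(i) If the models are pairwise compatible, then $\omega\equiv0$, and (5) is achievable with a numerical constant and probability at least $1-n^{-2}$.*

*(ii) Otherwise, there is $c_0>0$ such that, for every $n\ge2$ and every estimator, some $P$ satisfies*
$$
\mathbb P\Big(\ell(\tilde s)\ge c_0\frac{\sqrt n}{\ln n}\,R(P)\Big)\ge\frac1{10}.
$$

The proof is in Section 7.4. Prunings of a tree fall under (i), by the argument above. Variable selection falls under (ii). On $\{0,1\}^2$, only the constants are functions of each coordinate alone, and no constant satisfies (19) for $u(x)=x_1$ and $u'(x)=x_2$.

### 5.4. Intermediate prices occur

At a given sample size, the alternative of Proposition 1 is too coarse, because $c_0$ can be arbitrarily small.

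Let $\mathcal X=\{0,1,\dots,k\}$, and let $T$ be the set of classifiers that take the value $1$ at most once on $\{1,\dots,k\}$. Put
$$
S_1:=T\setminus\{\mathbf 1_{\{0\}}\},\qquad S_2:=T\setminus\{\mathbf 1_\emptyset\}.
$$
Both models have VC dimension at most $2$.

**Proposition 2.** *For these two models, let $t_1=t_2=t$, $D_1=D_2=D$ and $h=D/(nr)$. Then*
$$
\frac{2t}{n(1+2kh)}\le\omega(r)^2\le\frac{2t}{n(1+kh)},
$$
*where the lower bound holds for $h\le1/2$ and the upper bound holds for all $h$.*

The proof is in Section 7.4. Take $n\ge16$, $\alpha=1/n$ and the smallest admissible $D$ in Corollary 1, so that $t\asymp D\asymp\ln n$. Then
$$
\omega(r)\asymp\min\Big\{\sqrt{\frac{\ln n}{n}},\sqrt{\frac rk}\Big\}\quad\text{for }r\ge\frac{2D}{n},
\qquad 1+C^\star\asymp1+\sqrt{\frac{n}{k\ln n}}.
$$
The two models are never compatible, yet they allow strong margin adaptivity once $k\ge n/\ln n$. For $k\asymp n^\beta$ with $0<\beta<1$ and $r=2D/n$, the minimax rate is $n^{-(1+\beta)/2}\sqrt{\ln n}$. Every exponent strictly between the slow and the fast rate therefore occurs.

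## 6. Discussion

### 6.1. Making the models nested is not a substitute

Even when $\omega\equiv0$, Theorem 1 cannot be recovered by applying the nested theory to a well-chosen chain.

Let $\mathcal X=\{1,2,3,4\}$, $S=\{u:u(3)=u(4)\}$ and $S'=\{u:u(1)=u(2)\}$. These are two prunings of one tree. With $a=n^{-1/2}\le1/4$, define $P$ by
$$
P_X=(a,\ a,\ \tfrac12-a,\ \tfrac12-a),\qquad \eta=(0,\ 1,\ 1,\ \tfrac12+a),
$$
and define $P'$ by reversing the four points. The Bayes classifiers are $s=(0,1,1,1)\in S$ and $s'=(1,1,1,0)\in S'$. Condition (2) holds with parameters $(1/2,1)$ for $S$ under $P$, and for $S'$ under $P'$. With logarithmic weights, both oracle bounds are $O(\ln n/n)$.

Now take any nested collection. By symmetry, we may assume that each of its models containing $s$ also contains $s'$. Under $P$, a model without $s$ has bias at least $a/2$. Moreover, $\ell(s')\le2a$ and $\operatorname{var}_P(f_{s'}-f_s)\ge1/4$. A model containing $s'$ thus has $(h_m/4)^{\kappa_m}\le2a$, which gives $R_m\ge a/8$. The oracle bound of the chain is therefore at least $1/(8\sqrt n)$.

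### 6.2. What is not settled

Theorems 1 and 2 hold for all weights, but they match up to numerical constants only when the weights are of order $\ln(1/\alpha)$. For exponentially large collections at a moderate confidence level, a factor of order $\sqrt{(t_m+t_{m'})/\ln(1/\alpha)}$ remains between them, unless $\omega$ vanishes. For losses other than the 0–1 loss, we prove sufficient conditions only. We have not optimized the constants or studied the cost of computing (10).

## 7. Proofs

We start with Theorem 3, from which Corollary 2 and Theorem 1 are deduced.

### 7.1. Oracle inequalities for general losses

**Proof of Theorem 3.** For each ordered pair $m\ne m'$, take $g,g'$ as in (b). Since $|g-g'|\le1$, Bernstein's inequality shows that, with probability at least $1-e^{-t_m-t_{m'}}$,
$$
(P-P_n)(g'-g)\le\sqrt{\frac{2(t_m+t_{m'})\operatorname{var}_P(g-g')}{n}}+\frac{2(t_m+t_{m'})}{3n}\le2\theta\rho_{m,m'}. \tag{20}
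$$
These failure probabilities sum to at most $\Sigma^2\le\Sigma$. We work on the event where (a) and all the inequalities (20) hold.

Fix $m$ and $f\in\mathcal F_m$. Write $m'=\hat m$, $\hat f=\hat f_{\hat m}$ and
$$
T:=\ell(\hat f)+\ell(f)+\Delta_m+\Delta_{m'}\ \ge\ \rho_{m,m'}.
$$
If $m'\ne m$, decompose $\hat f-f=(\hat f-g')+(g'-g)+(g-f)$. Applying (15) to the outer terms and (20) to the middle one gives
$$
(P-P_n)(\hat f-f)\le\theta\big(T+2K\rho_{m,m'}+2\rho_{m,m'}\big)\le\varepsilon T.
$$
If $m'=m$, the bound $\varepsilon T$ follows directly from (15).

By definition of $\hat m$, we have $P_n\hat f+\operatorname{pen}(m')\le P_nf+\operatorname{pen}(m)$. Therefore
$$
(1-\varepsilon)\ell(\hat f)\le(1+\varepsilon)\ell(f)+\operatorname{pen}(m)+\varepsilon\Delta_m+\varepsilon\Delta_{m'}-\operatorname{pen}(m')\le(1+\varepsilon)\big(\ell(f)+\operatorname{pen}(m)\big).
$$
Take the infimum over $f$ and $m$. ∎

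**Proof of Corollary 2.** Put $\Delta_m=\bar\delta_m(c)$ and $\theta=6c$, so that $(2K+3)\theta=\varepsilon$. Since $U_m$ is non-decreasing, $U_m(\sigma)\le c\sigma$ for all $\sigma\ge\Delta_m$, including $\sigma=\Delta_m$. In particular, $\Delta_m\ge t_m/(cn)\ge1/n$.

Let $Z(\sigma)$ be the supremum of $|(P_n-P)(f-g)|$ over $f,g\in\mathcal F_m(\sigma)$, and let $v(\sigma)$ be the supremum of $P(f-g)^2$. Bousquet's inequality [5], for centred functions bounded by $2$, gives with probability at least $1-e^{-t_m}$
$$
Z(\sigma)\le\mathbb EZ(\sigma)+\sqrt{\frac{2t_m\big(v(\sigma)+4\,\mathbb EZ(\sigma)\big)}{n}}+\frac{2t_m}{3n}\le3U_m(\sigma).
$$
Apply this for every $m$ at the levels $\sigma_j=2^j\Delta_m$, $0\le j\le\lceil\log_2n\rceil$. The total failure probability is at most $(2+\log_2n)\Sigma$, and the last level is at least $1$.

Given $f,g\in\mathcal F_m$, take the first $j$ such that both lie in $\mathcal F_m(\sigma_j)$. Then $\sigma_j\le2(\ell(f)+\ell(g)+\Delta_m)$ and $(P-P_n)(f-g)\le3c\sigma_j$. This proves (15).

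Finally, (18) and $\Delta_m>0$ provide $g=g'$ satisfying (16). Theorem 3 applies. ∎

### 7.2. Proof of Theorem 1

Let $\theta=\varepsilon/7$, $d(u,v)=P_X(u\ne v)$ and $e_m(u)=\ell(u)-\ell_m$. The population version of (9) is
$$
\delta_m:=\min\Big\{r\ge A_m:\ A_m\,d(u,v)\le r\big(r+e_m(u)+e_m(v)\big)\ \ \forall u,v\in S_m\Big\}. \tag{21}
$$
In both (9) and (21), the admissible $r$ form a closed half-line containing $\max\{A_m,\sqrt{A_m}\}$.

The first lemma is the key step. It moves two classifiers, each inside its own model and at a controlled cost, until they coincide or form a conflict. It extracts the exact inequalities (7) from the minimality of a perturbed functional, in the spirit of Ekeland's variational principle [7].

**Lemma 1.** *Let $\mu$ be a finitely supported probability measure, $w:\mathcal X\to[0,1]$, $u_0\in S$, $u_0'\in S'$ and $\lambda,\lambda'\in(0,1]$. There are $u\in S$ and $u'\in S'$ such that*
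$$
\int w\,\mathbf 1_{\{u(x),u'(x)\}\not\subset\{u_0(x),u_0'(x)\}}\,d\mu(x)\ \le\ \lambda\,\mu(u\ne u_0)+\lambda'\mu(u'\ne u_0'), \tag{22}
$$
*and either $\mu(u\ne u')=0$ or $(\mu,u,u')$ is a $(\lambda/4,\lambda'/4)$-conflict.*

**Proof.** For $x\in\mathcal X$ and $y,y'\in\{0,1\}$, define
$$
H_x(y,y'):=\begin{cases}
-\lambda&\text{if }y=y'=u_0'(x)\ne u_0(x),\\
-\lambda'&\text{if }y=y'=u_0(x)\ne u_0'(x),\\
1&\text{if }y\ne y'\text{ and }(y,y')\ne(u_0(x),u_0'(x)),\\
0&\text{otherwise,}
\end{cases}
$$
and
$$
G_x(y,y'):=w(x)\,\mathbf 1_{\{y,y'\}\not\subset\{u_0(x),u_0'(x)\}}+H_x(y,y')\ \in[-1,2].
$$
The functional $\Phi(v,v'):=\int G_x(v(x),v'(x))\,d\mu(x)$ takes finitely many values on $S\times S'$. Let $(u,u')$ minimize it.

We have $\Phi(u,u')\le\Phi(u_0,u_0')=0$. Also,
$$
H_x(y,y')\ge-\lambda\mathbf 1_{y\ne u_0(x)}-\lambda'\mathbf 1_{y'\ne u_0'(x)}.
$$
These two facts give (22).

Next, whenever $y\ne y'$,
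$$
G_x(y',y')\le G_x(y,y')-\lambda,\qquad G_x(y,y)\le G_x(y,y')-\lambda'. \tag{23}
$$
Indeed, the term containing $w$ cannot increase when $\{y,y'\}$ is replaced by a subset. If $(y,y')=(u_0(x),u_0'(x))$, then $H_x$ falls from $0$ to $-\lambda$ or $-\lambda'$, respectively. Otherwise it falls from $1$ to a non-positive value.

Let $v\in S$, and replace $u$ by $v$ in $\Phi$. Where $v\ne u$ and $u\ne u'$, we have $v=u'$, so the integrand falls by at least $\lambda$. Where $v\ne u$ and $u=u'$, it rises by at most $3$. By minimality,
$$
\lambda\,\mu(v\ne u,\ u\ne u')\le3\,\mu(v\ne u,\ u=u').
$$
Hence $\lambda\,\mu(v\ne u)\le4\,\mu(v\ne u,\ u=u')$, which is the first line of (7). The second line follows in the same way from the second inequality in (23). ∎

**Lemma 2.** *Let $\Delta_m:=\delta_m+14\,\omega(\delta_m)/\varepsilon$. Then assumption (b) of Theorem 3 holds with $K=2$.*

**Proof.** Fix $m\ne m'$ and $\zeta>0$, and let $w=|2\eta-1|$. There is a finitely supported probability measure $\mu$ such that, for all $u,v\in S_m\cup S_{m'}$,
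$$
|\mu(u\ne v)-d(u,v)|\le\zeta,\qquad \Big|\int w\,\mathbf 1_{u\ne s}\,d\mu-\ell(u)\Big|\le\zeta. \tag{24}
$$
Indeed, the two classes of integrands are bounded and have polynomially many traces on finite sets. They therefore satisfy the uniform law of large numbers. In view of (1), a suitable realization of the empirical measure of a large sample from $P_X$ satisfies (24).

Choose $u_0\in S_m$ and $u_0'\in S_{m'}$ with $e_m(u_0)\le\zeta$ and $e_{m'}(u_0')\le\zeta$. Put
$$
\delta:=\delta_m+\delta_{m'},\qquad \lambda:=\frac{A_m}{2\delta},\qquad \lambda':=\frac{A_{m'}}{2\delta},
$$
so that $\lambda+\lambda'\le1/2$. Let $u,u'$ be given by Lemma 1. They do not depend on the data.

*Excess losses.* Let $M:=\max\{\ell(u),\ell(u')\}$. At every point,
$$
\mathbf 1_{u\ne s}\le\mathbf 1_{u_0\ne s}+\mathbf 1_{u_0'\ne s}+\mathbf 1_{u\notin\{u_0,u_0'\}},
$$
and likewise for $u'$. Thus (22) and (24) give
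$$
M\le\ell_m+\ell_{m'}+\lambda\,d(u,u_0)+\lambda'd(u',u_0')+\tfrac{11}2\zeta.
$$
By (21),
$$
\lambda\,d(u,u_0)\le\frac{\delta_m}{2\delta}(\delta+M+\zeta),\qquad \lambda'd(u',u_0')\le\frac{\delta_{m'}}{2\delta}(\delta+M+\zeta).
$$
These two bounds sum to $(\delta+M+\zeta)/2$. Hence $M\le2(\ell_m+\ell_{m'})+\delta+12\zeta$, which is at most $2\rho_{m,m'}$ as soon as $12\zeta\le\delta$.

*Variance.* Let $b=\mu(u\ne u')$ and $r=8\cdot10^{-4}\varepsilon^2\delta$. Then $\lambda/4=D_m/(nr)$, $\lambda'/4=D_{m'}/(nr)$ and $r\le\max\{\delta_m,\delta_{m'}\}$. Either $b=0$, or $b$ is the size of a conflict counted in $\omega(r)$. In both cases,
$$
\sqrt{(t_m+t_{m'})\,b/n}\le\omega(r)\le\omega(\delta_m)+\omega(\delta_{m'}).
$$
Since $\operatorname{var}_P(f_u-f_{u'})\le d(u,u')\le b+\zeta$, the square root in (16) is at most
$$
\sqrt2\,\big(\omega(\delta_m)+\omega(\delta_{m'})\big)+\sqrt{2(t_m+t_{m'})\zeta/n}.
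$$
For small $\zeta$, this is at most $2\omega(\delta_m)+2\omega(\delta_{m'})+\theta\delta=\theta(\Delta_m+\Delta_{m'})$. So $g=f_u$ and $g'=f_{u'}$ satisfy (16). ∎

**Lemma 3.** *For each $m$, with probability at least $1-e^{-t_m}$, we have $\delta_m\le8\hat\delta_m\le32\delta_m$ and*
$$
\forall u,v\in S_m\qquad |(P-P_n)(f_u-f_v)|\le\theta\big(\delta_m+e_m(u)+e_m(v)\big). \tag{25}
$$

**Proof.** We drop the index $m$. We use the relative deviation inequalities of Vapnik and Chervonenkis [4, Theorem 5.1] in the following form. Suppose that a class of sets has at most $\mathcal N$ traces on any $2n$ points, and let $\beta=4(\ln\mathcal N+\ln8+t)/n$. Then, with probability at least $1-e^{-t}$, every set $C$ of the class satisfies
$$
(P-P_n)(C)\le\sqrt{\beta P(C)},\qquad (P_n-P)(C)\le\sqrt{\beta P_n(C)}.
$$
Together these imply $|(P-P_n)(C)|\le\sqrt{\beta P(C)}+\beta$.

Apply this to the sets $C_{u,v}=\{(x,y):u(x)\ne y=v(x)\}$, $u,v\in S$. Sauer's lemma gives $\ln\mathcal N\le6V\ln(e+n/V)$, so $\beta\le24D/n$. The functions $f_u-f_v$ and $\mathbf 1_{u\ne v}$ are the difference and the sum of the indicators of $C_{u,v}$ and $C_{v,u}$. With $a:=48D/n\le\theta^2A/4$, we obtain
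$$
\max\big\{|(P-P_n)(f_u-f_v)|,\ |d_n(u,v)-d(u,v)|\big\}\le\sqrt{a\,d(u,v)}+a. \tag{26}
$$

Write $E=e(u)+e(v)$ and $\hat E=\hat e(u)+\hat e(v)$. By (21), the right-hand side of (26) is at most
$$
\frac\theta2\sqrt{\delta(\delta+E)}+\frac{\theta^2\delta}4\le\theta(\delta+E).
$$
This proves (25).

We now compare $\delta$ with $\hat\delta$, using $\theta\le1/4$. Letting $e(v)\to0$ in (25) gives $e(u)\le(4\hat e(u)+\delta)/3$. Taking for $v$ the empirical minimizer gives $\hat e(u)\le(5e(u)+\delta)/4$. Hence
$$
\delta+E\le2(\delta+\hat E),\qquad \hat E\le\tfrac54E+\tfrac12\delta.
$$
From (26), we also have $d_n\le\frac32(d+a)$ and $d\le2d_n+3a$, where $a\le A/64$.

For all $u,v\in S$, it follows that
$$
A\,d_n(u,v)\le\tfrac32\big(2\delta(\delta+\hat E)+\delta^2/64\big)\le4\delta(4\delta+\hat E).
$$
Thus $\hat\delta\le4\delta$.

Suppose that $\hat\delta<\delta/8$. Then $A<\delta/8$ and, for all $u,v\in S$,
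$$
A\,d(u,v)\le2\hat\delta(\hat\delta+\hat E)+3Aa\le\frac\delta4\Big(\frac{5\delta}8+\frac{5E}4\Big)+\frac{3\delta^2}{4096}\le\frac\delta2\Big(\frac\delta2+E\Big).
$$
So $\delta/2$ is admissible in (21), which contradicts the minimality of $\delta$. ∎

**Lemma 4.** *If (2) holds and $A_m\le1$, then $32\delta_m\le\varepsilon\ell_m+L\varepsilon^{-3}R_m$.*

**Proof.** We have $\delta_m\le\sqrt{A_m}$, which settles the case $h_m=0$. Otherwise, write $h=h_m$ and $\kappa=\kappa_m$. For $u\in S_m$,
$$
d(u,s)=\operatorname{var}_P(f_u-f_s)+\ell(u)^2\le2\,\ell(u)^{1/\kappa}/h.
$$
Let $\tau=\varepsilon/32$ and
$$
r:=\max\Big\{\tau\ell_m,\ \Big(\frac{4A_m}{\tau h}\Big)^{\kappa/(2\kappa-1)}\Big\}\ \ge A_m.
$$
For $u,v\in S_m$ and $E=e_m(u)+e_m(v)$, both $\ell(u)$ and $\ell(v)$ are at most $(r+E)/\tau$. By the triangle inequality,
$$
A_m\,d(u,v)\le\frac{4A_m}{\tau h}(r+E)^{1/\kappa}\le r^{2-1/\kappa}\,r^{1/\kappa-1}(r+E)=r(r+E).
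$$
Hence $\delta_m\le\min\{r,\sqrt{A_m}\}$. Substituting $A_m=10^4\varepsilon^{-2}D_m/n$ gives the claim. ∎

**Proof of Theorem 1.** Apply Theorem 3 with $K=2$, $\theta=\varepsilon/7$ and the $\Delta_m$ of Lemma 2. Note that $\Delta_m\ge A_m\ge t_m/(\theta n)$. Assumption (b) is Lemma 2.

By Lemma 3 and the monotonicity of $\omega$, assumption (a) holds with $p=\Sigma$. On the same event,
$$
\operatorname{pen}(m)\le32\delta_m+\frac{14}\varepsilon\,\omega(32\delta_m).
$$
For the models with $A_m\le1$, the bound in (11) now follows from (17) and Lemma 4. If $A_m>1$, then $R_m\ge\min\{D_m/n,1\}\ge10^{-4}\varepsilon^2$. In that case $r_m\ge1$ for $L\ge10^4$, and the bound is trivial. ∎

### 7.3. Lower bounds

**Proof of Theorem 2.** We use the two-point method, extending the example of [1, Theorem 2]. Let $(\mu,u,u')$ be the conflict, and put
$$
\gamma:=\tfrac12\min\big\{1,\sqrt{z/(nb)}\big\}.
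$$
Under both $P$ and $P'$, let $X$ have law $\mu$, and let $Y=u(X)$ on the set $\{u=u'\}$. On $\{u\ne u'\}$, let $Y=u(X)$ with conditional probability $(1+\gamma)/2$ under $P$, and $(1-\gamma)/2$ under $P'$.

Under $P$, $u$ is a Bayes classifier. By (1) and (7), every $v\in S$ satisfies
$$
\ell(v)\ge\mu(v\ne u,\ u=u')\ge h\,\mu(v\ne u)\ge h\operatorname{var}_P(f_v-f_u).
$$
The argument for $P'$ is symmetric. This proves (i).

Write $\ell'$ for the excess loss under $P'$. At each point of $\{u\ne u'\}$, any classifier $v$ differs from exactly one of $u$ and $u'$. Therefore $\ell(v)+\ell'(v)\ge\gamma b$.

The Kullback–Leibler divergence between the two laws of the sample is
$$
nb\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le3nb\gamma^2\le\frac{3z}4,
$$
and independent randomization does not change it. The Bretagnolle–Huber inequality [16, Lemma 2.6] states that $Q(B)+Q'(B^c)\ge\frac12e^{-\mathrm{KL}(Q,Q')}$ for every event $B$.

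Take $B=\{\ell(\tilde s)\ge\gamma b/2\}$. On $B^c$ we have $\ell'(\tilde s)\ge\gamma b/2$. Under one of the two distributions, the excess loss is thus at least $\gamma b/2$ with probability at least $\frac14e^{-3z/4}$. This is (12). ∎

**Proof of Corollary 1.** Here $2\Sigma=\alpha$. If $R(P)\le r$, some model and some admissible parameters satisfy $\ell_m+R_m\le2r$. Theorem 1 with $\varepsilon=1/2$ then gives the upper bound in (13).

For the lower bound, let $t=\ln(2N/\alpha)$ and $z=\ln(1/(4\alpha))$. The assumption on $\alpha$ gives
$$
\tfrac12\ln(1/\alpha)\le z\le t\le\tfrac94\ln(1/\alpha),\qquad \tfrac14e^{-3z/4}>\alpha.
$$
Consider a conflict of size $b$ counted in $\omega(r)$, and put $y=\sqrt{2tb/n}$.

If $nb<z$, then $y\le\sqrt2\,t/n\le\sqrt2\,r$, because $t\le D_m\le nr$. So $y/12-r<0\le\Psi(r)$.

If $nb\ge z$, apply Theorem 2. By part (i), both distributions have oracle bound at most $r$. By part (ii),
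$$
\Psi(r)\ge\frac14\sqrt{\frac{bz}n}=\frac y4\sqrt{\frac z{2t}}\ge\frac y{12}.
$$
Taking the supremum over conflicts proves (13).

Let $\Gamma=\sup_r\omega(r)/r$. Since $\Psi(r)\le C^\star r$, we get $1+C^\star\ge\max\{1,\Gamma/12\}$. Conversely, the estimator of Theorem 1 does not depend on $r$. Using its bound at $r=R(P)>0$ gives $C^\star\le L(1+L\Gamma)$. This proves (14). ∎

### 7.4. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Suppose that $S$ and $S'$ are compatible and that $(\mu,u,u')$ is a conflict. Take $v,v'$ satisfying (19) on the support of $\mu$. The left-hand sides of (7) vanish, so $u=v=v'=u'$ on that support. This contradicts $b>0$.

Conversely, suppose that (19) cannot be satisfied for some $(\mathcal X_0,u,u')$. Keeping $\mathcal X_0$ fixed, choose such a pair $(u,u')$ with the fewest disagreements on $\mathcal X_0$. There is at least one disagreement.

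Let $v\in S$ agree with $u$ on $\mathcal X_0\cap\{u=u'\}$. Then $\{v(x),u'(x)\}\subset\{u(x),u'(x)\}$ on $\mathcal X_0$, so (19) cannot be satisfied for the pair $(v,u')$ either. By minimality, $v=u$ on $\mathcal X_0$.

Thus every $v\in S$ that differs from $u$ on $\mathcal X_0$ does so at some point of $\mathcal X_0\cap\{u=u'\}$. The same holds for $S'$ and $u'$. With $\mu$ uniform on $\mathcal X_0$, the triple $(\mu,u,u')$ is an $(h,h)$-conflict for $h=1/\operatorname{Card}(\mathcal X_0)$.

Statement (i) now follows from Theorem 1, since $2\Sigma\le n^{-2}$. For (ii), fix one conflict and apply Theorem 2 with $z=1$. The excess loss is at least $b/(4\sqrt n)$ with probability at least $e^{-3/4}/4>1/10$. Both distributions have oracle bound at most $\max\{D_m/h,D_{m'}/h'\}/n=O(\ln n/n)$. ∎

**Proof of Proposition 2.** If $h>1$, then $\omega(r)=0$. Otherwise, let $(\mu,u,u')$ be an $(h,h)$-conflict with $u\in S_1$ and $u'\in S_2$. We cannot have $u\in S_2$, since $v'=u$ would violate (7). Likewise $u'\notin S_1$. Hence $u=\mathbf 1_\emptyset$, $u'=\mathbf 1_{\{0\}}$ and $b=\mu(\{0\})$.

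Taking $v=\mathbf 1_{\{0,i\}}$ in (7) gives $\mu(\{i\})\ge hb$ for $1\le i\le k$. Therefore $b\le1/(1+kh)$, which is the upper bound.

For $h\le1/2$, keep the same $u,u'$, and set $\mu(\{0\})=b=1/(1+2kh)$ and $\mu(\{i\})=2hb$ for $i\ge1$. Every $v\in S_1\setminus\{u\}$ equals $1$ at exactly one point $i\ge1$. So
$$
h\,\mu(v\ne u)\le h(2hb+b)\le2hb=\mu(v\ne u,\ u=u').
$$
The same computation applies to $S_2\setminus\{u'\}$. This is a conflict of size $b$, and the lower bound follows. ∎
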